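\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}
\title{Discrete Dubins Paths via Links and Fillers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eriksson-Bique, Kirkpatrick and Polishchuk introduced polygonal paths of bounded discrete curvature, with a turn bound $\theta\le\pi/2$ that divides $2\pi$. Their main theorem says that between any two configurations in the obstacle-free plane, some shortest such path is a discrete arc, a segment and a discrete arc, or a sequence of at most three discrete arcs.

We give a short, self-contained proof. We write a path as a sequence of equal-length links with free vectors between them, and take a shortest path with the fewest links and then the fewest nonzero free vectors. At most two of these vectors remain, and the theorem splits into three brief cases. A limit argument then gives Dubins' theorem that some shortest smooth path of bounded curvature has the analogous form.
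\end{abstract}

\section{Introduction}
A vehicle that cannot turn sharply is usually modelled by a smooth path of bounded curvature, although its route is often specified as a polygon. Eriksson-Bique, Kirkpatrick and Polishchuk~\cite{ekp} proposed a curvature bound for polygonal paths, and showed that shortest paths can be chosen with the shape known from the smooth case. We give a simpler proof of their theorem. We begin with their model.

\paragraph{Turns and edge lengths}
Fix $\ell>0$ and $\theta=2\pi/N$, where $N\ge4$ is an integer. An edge is \emph{short}, \emph{normal} or \emph{long} according as its length is below, equal to or above $\ell$. It is an \emph{inflection} edge if the path turns in opposite senses at its two ends.

\begin{definition}
A polygonal path in the plane is a \emph{discrete curvature-constrained path} if
\begin{enumerate}
\item none of its turns exceeds $\theta$;
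\item of any two consecutive edges, at most one is short;
\item the two neighbours of a short non-inflection edge differ in direction by at most $\theta$.
\end{enumerate}
\end{definition}
The neighbours of an inflection edge differ in direction by at most $\theta$ because of (a). So (c) holds for all short edges, and inflection edges will need no separate treatment.

\paragraph{End configurations}
A \emph{configuration} is a point together with a vector of length $\ell$. Given $\UU=(u,U)$ and $\VV=(v,V)$, a \emph{$\UU$-$\VV$ path} is a polygonal path from $u$ to $v$ that is discrete curvature-constrained after we attach the \emph{pre-edge} from $u-U$ to $u$ and the \emph{post-edge} from $v$ to $v+V$.\footnote{For paths with at most one edge, the conventions of \cite{ekp} can be read slightly differently, here and in Definition~\ref{def:arc}. This is immaterial: whenever the segment $uv$ is admitted, it is shortest and has the required form.} A shortest $\UU$-$\VV$ path is a \emph{discrete Dubins path}.

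\subsection{Related work}
Dubins~\cite{dubins} determined the shortest smooth planar paths of bounded curvature. Later proofs use optimal control~\cite{johnson,st,bcl} or geometric replacement arguments~\cite{akr}.

The discrete result is Theorem~5.1 of \cite{ekp}. Its proof there studies long edges, inflection edges and bridges separately, and puts paths in a canonical form. It then excludes forbidden sequences of arcs and bridges according to how two discrete circles can meet, with the details in five appendices. A later paper by the same authors~\cite{ekp2} treats paths without inflections. We know of no other proof of the general case.

We use no lemma of \cite{ekp}, but we owe several ideas to that paper: breaking a long edge into a normal edge and a remainder (its Lemma~2.5), sliding a subpath between two edges (Lemma~2.8), flexing three arcs as a linkage (Lemma~3.5), and reaching the smooth theorem as a limit. Our Lemma~\ref{lem:fillers}(a) is the usual proof of Carath\'eodory's theorem for cones. Our Lemma~\ref{lem:convex}, with its reversal of a subpath, is modelled on the smooth fact that a shortest left--straight--left path turns by at most $2\pi$; see~\cite{bsbl}.

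\subsection{Our approach}
In Section~\ref{sec:chains} we write a path as a chain of \emph{links} of length $\ell$ with optional \emph{fillers} between them. The three constraints become one condition on directions, and the length of a filler is unrestricted. We then minimize the number of links. This choice supplies the freedom of motion that would otherwise have to be checked for each kind of edge.

In Section~\ref{sec:arcs} we show that the path follows a discrete circle until it meets a filler or a \emph{hinge}, which is a turn of less than $\theta$ between two links. In Section~\ref{sec:types} we count fillers and hinges and obtain the main result, Theorem~\ref{thm:main}. Section~\ref{sec:smooth} treats smooth paths. Until then we scale the plane so that $\ell=1$.

\section{Edges as links and fillers}\label{sec:chains}
A \emph{wedge} is a closed convex cone of angle $\theta$ with apex at the origin. Vectors whose directions are pairwise within $\theta$ lie in a common wedge. Indeed, their signed angles from one of them lie in $[-\theta,\theta]$, and since $2\theta\le\pi$, the differences of these numbers are the true angles between the vectors.

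\begin{definition}
Put $e_0=U$ and $e_{n+1}=V$. A \emph{chain} is a sequence of vectors
\[f_0,\ e_1,\ f_1,\ \dots,\ e_n,\ f_n\qquad(n\ge0)\]
with sum $v-u$, such that each $e_i$ is a unit vector and each triple $(e_i,f_i,e_{i+1})$, $0\le i\le n$, lies in a wedge. Its \emph{length} is $n+\sum|f_i|$.
\end{definition}
The vectors $e_1,\dots,e_n$ are the \emph{links}, and the nonzero $f_i$ are the \emph{fillers}. The triple $(e_i,f_i,e_{i+1})$ is \emph{slot} $i$. It is \emph{empty} if $f_i=0$, and a wedge containing it \emph{fits} it. Let $\tau_i\in[-\theta,\theta]$ be the signed angle from $e_i$ to $e_{i+1}$, and let $C_i$ be the cone that these two vectors span. Every wedge that fits slot $i$ contains $C_i$, so a filler lying in $C_i$ can be moved to slot $i$ and added to $f_i$.

Laid end to end from $u$, the vectors of a chain \emph{trace} a path, whose edges we take to be its maximal straight pieces. A vertex is \emph{tight} if the turn there is $\pm\theta$. At $u$ and $v$ the turn is measured against the pre-edge and the post-edge.

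\begin{lemma}\label{lem:chains}
A shortest chain exists, and it traces a discrete Dubins path.
\end{lemma}
\begin{proof}
Every chain traces a $\UU$-$\VV$ path of the same length: each turn takes place within a slot, and a short edge is a filler whose two neighbours are not short and lie in one wedge.

Conversely, given a $\UU$-$\VV$ path, take the initial unit piece of each non-short edge as a link. Between $e_i$ and $e_{i+1}$ there remain the rest of the edge of $e_i$ and at most one short edge. All these directions are pairwise within $\theta$, so they lie in a wedge. Let $f_i$ be the sum of the remaining pieces. This gives a chain no longer than the path.

Chains exist: choose links that turn from $U$ to $V$ in steps of at most $\theta$, making at least one full revolution. The cones $C_i$ then cover the plane, and one slot takes $v-u-\sum_{i=1}^n e_i$ as its filler. Finally, a chain of length at most $L$ has $n\le L$, and for each $n$ these chains form a compact set.
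\end{proof}

Call a chain \emph{minimal} if it is shortest, has the fewest links among shortest chains, and has the fewest fillers among those.

\subsection{No link is ``spare''}
\begin{lemma}\label{lem:links}
Let $e_i$ be a link of a minimal chain. Then no wedge fits both slot $i-1$ and slot $i$. Consequently:
\begin{enumerate}
\item If both ends of $e_i$ are tight, the two turns have the same sign.
\item If $f_{i-1}\in C_{i-1}$ and $f_i\in C_i$, then $|\tau_{i-1}+\tau_i|>\theta$. In particular, $\tau_{i-1}$ and $\tau_i$ are nonzero and have the same sign.
\item If slot $i$ is empty, then $\tau_i\ne0$, and a wedge still fits slot $i-1$ after $e_i$ is rotated slightly away from $e_{i+1}$. The symmetric statement holds if slot $i-1$ is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
A wedge fitting both slots would contain $e_{i-1}$, $f_{i-1}+e_i+f_i$ and $e_{i+1}$. Using that sum as a filler would save a link without adding length.

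(a) Otherwise the pieces just before and just after $e_i$ have the same direction. With $e_i$, this direction spans the only wedge that can fit either slot.

(b) Otherwise $e_{i-1},e_i,e_{i+1}$ lie in a wedge, which contains $C_{i-1}$ and $C_i$ and so fits both slots.

(c) Let $W$ fit slot $i-1$. It does not fit slot $i$, so $e_{i+1}\notin W$. Hence $\tau_i\ne0$, say $\tau_i>0$. If $e_i$ lay on the clockwise boundary of $W$, then $W$ would contain $e_{i+1}$. So $e_i$ can be rotated clockwise within $W$.
\end{proof}

\subsection{Fillers are scarce}
\begin{lemma}\label{lem:fillers}
In a minimal chain:
\begin{enumerate}
\item The fillers are linearly independent, so there are at most two.
\item If there are two, then each has length at most $1$ and a tight end, or length at most $2$ and two tight ends.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given a nontrivial relation $\sum c_if_i=0$ among the fillers, replace each $f_i$ by $(1+tc_i)f_i$. This is a chain as long as all the factors are nonnegative. Its length is affine in $t$ and least at $t=0$, hence constant. Varying $t$ until a factor vanishes removes a filler.

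(b) In any shortest chain with independent fillers $f$ and $g$, the filler $f$ has a tight end. Otherwise we could replace $f$ and $g$ by $f+\eps g$ and $(1-\eps)g$ for small $\eps>0$, which is strictly shorter.

If $|f|>1$ and one end of $f$ is not tight, cut a new link off the other end. If $|f|>2$, cut a link off each end. Either way we get a shortest chain in which the rest of $f$ is a filler with no tight end, a contradiction.
\end{proof}

\subsection{``Freedom'' of hinges}
Slot $k$ is a \emph{hinge} if $1\le k\le n-1$, the slot is empty, and $|\tau_k|<\theta$. Bending a hinge further lets us replace part of a filler more cheaply, unless that filler points into $C_k$.

\begin{lemma}\label{lem:hinge}
If slot $k$ is a hinge of a minimal chain, then every filler lies in $C_k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:links}(c) and symmetry, assume $\tau_k>0$. Let $a$ be $e_k$ rotated clockwise by $\pi/2$, and let $b$ be $e_{k+1}$ rotated counterclockwise by $\pi/2$. They span the polar cone $C_k^\circ$, which consists of the vectors having nonpositive inner product with both $e_k$ and $e_{k+1}$.

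Suppose a filler $f$ has direction $d=f/|f|\notin C_k$. Let $c$ be the point of $C_k$ nearest to $d$. Then $d-c\in C_k^\circ$ and $|c|<1$. If $c=0$, take $c=e_k/2$ instead; we still have $d-c\in C_k^\circ$, because $-e_k\in C_k^\circ$. Thus
\[d=c+sa+tb,\qquad s,t\ge0,\quad c\in C_k,\quad 0<|c|<1.\]
Shorten $f$ by $\eps$, rotate $e_k$ clockwise by $\eps s$, and rotate $e_{k+1}$ counterclockwise by $\eps t$. For small $\eps>0$, wedges still fit slots $k-1$ and $k+1$, by Lemma~\ref{lem:links}(c). The sum of the vectors has changed by
\[\eps(-d+sa+tb)+O(\eps^2)=-\eps c+O(\eps^2),\]
and we restore it with a new filler $f_k=\eps c+O(\eps^2)$. The angles among $e_k,c,e_{k+1}$ were strictly less than $\theta$, so a wedge fits the new slot $k$. The length has changed by $\eps(|c|-1)+O(\eps^2)<0$, a contradiction.
\end{proof}

\subsection{Chains that turn one way}
Let $\varphi_i=\tau_0+\dots+\tau_{i-1}$ be the total turn from $e_0$ to $e_i$.

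\begin{lemma}\label{lem:convex}
Suppose a minimal chain has $n\ge1$, $f_0=0$, and $f_i\in C_i$ for all $i$. Then, after reflecting the plane if necessary, $0<\varphi_1<\dots<\varphi_n\le2\pi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:links}(b) we may assume that all $\tau_i$ are positive. Suppose $\varphi_n>2\pi$, and choose $j$ with $\varphi_j\le2\pi<\varphi_{j+1}$; then $4\le j<n$. List the vectors $f_0,e_1,\dots,e_j,f_j$ in reverse order, keeping the rest of the chain. Only two slots are new. The slot $(e_0,f_j,e_j)$ lies in $C_j$. The slot $(e_1,0,e_{j+1})$ lies in a wedge because $\varphi_1$ and $\varphi_{j+1}-2\pi$ are both in $(0,\theta]$.

So we have another minimal chain, in which $e_2,e_1,e_{j+1},e_{j+2}$ are consecutive. By Lemma~\ref{lem:links}(b), the three angles between them have the same sign. But the first is $-\tau_1<0$ and the last is $\tau_{j+1}>0$.
\end{proof}

\section{Discrete arcs}\label{sec:arcs}
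This section translates from chains to the arcs and types of \cite[Sections~3 and~4]{ekp}. A \emph{discrete circle} is a regular $N$-gon with side $\ell$.

\begin{definition}\label{def:arc}
A \emph{(discrete circular) arc} of a $\UU$-$\VV$ path $P$ is a maximal subpath that runs along a discrete circle. A straight subpath counts only if it is a normal edge of $P$, or starts at $u$ with $u$ tight, or ends at $v$ with $v$ tight. The segments left uncovered by arcs are \emph{bridges}. The \emph{type} of $P$ lists the arcs ($A$) and bridges ($B$) in order along $P$.
\end{definition}
An arc may end inside an edge, and consecutive arcs may overlap.

Let $P$ be traced by a minimal chain, and assume that $P$ is not a point. Remove the fillers from $P$ and cut it at the hinges. We call the pieces \emph{blocks}, counting the point $u$ as a block if $f_0\ne0$, and the point $v$ if $f_n\ne0$. Thus
\[\#\text{blocks}=1+\#\text{fillers}+\#\text{hinges}.\]
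Consecutive links of a block meet at tight vertices. By Lemma~\ref{lem:links}(a), all tight vertices of a block, including any at its ends, turn the same way. Wherever a block meets a filler at a tight vertex, prolong the block along that edge of $P$ for length $1$, or to the end of the edge if it is short. The resulting \emph{extended block} runs along a discrete circle.

\begin{lemma}\label{lem:arcs}
For the path $P$ of a minimal chain:
\begin{enumerate}
\item An extended block lies in an arc, unless the block has no tight vertex and is a point or a single link collinear with an adjacent filler.
\item Every arc is an extended block, or a normal edge that is a filler with no tight end.
\item No arc goes more than once around its circle.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the block has a tight vertex, then its extension bends there, or that vertex is $u$ or $v$. If not, the block has at most one link. By Lemma~\ref{lem:links}(c), a link that is not collinear with an adjacent filler is a normal edge.

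(b) The turns at the two ends of a filler $f_i$ add up to $\tau_i$, so they are not both $\theta$ or both $-\theta$. Hence the inner edges of an arc are links, and an arc that bends lies in one extended block. So does a straight arc, unless it is a filler of the stated kind. Maximality gives equality.

(c) Otherwise a block has $N$ consecutive tight vertices, say left turns, such that the pieces of $P$ just before the first and just after the last have the same direction. By Lemma~\ref{lem:fillers}(a) one of these two pieces is a link. By symmetry let it be the earlier one, $e_{i+1}$. The links $e_{i+1},\dots,e_{i+N}$ sum to zero, and we claim that deleting them leaves a chain, which is then shorter. This is clear if the later piece is a link. If it is a filler, it could be moved to slot $i$, so slot $i$ is empty by minimality. Then $\tau_i>0$ by Lemma~\ref{lem:links}(b). So $e_i$ lies in the wedge spanned by $e_{i+N}$ and $e_{i+1}$, which is the wedge that fits slot $i+N$.
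\end{proof}

\section{Types of discrete Dubins paths}\label{sec:types}
As in \cite{ekp}, the \emph{true} types are $A$, $B$, $AA$, $AB$, $BA$, $ABA$ and $AAA$. These are the nonempty subsequences of $ABA$ and $AAA$.

\subsection{Counting fillers and hinges}\label{sec:cases}
Take a minimal chain whose path $P$ is not a point. We find a minimal chain whose path has true type, arguing by the number of fillers.

\subsubsection*{Two fillers}
There is no hinge, since by Lemma~\ref{lem:hinge} both fillers could be moved to it and merged. So there are three blocks. By Lemma~\ref{lem:fillers}(b), their extensions cover both fillers.

Suppose a link is collinear with an adjacent filler. Move the filler to the slot at the other end of that link. By minimality this slot was empty, and by Lemma~\ref{lem:fillers}(b), applied to the new chain, its turn is $\pm\theta$. So the link had a tight end. Lemma~\ref{lem:arcs} now shows that $P$ is covered by its arcs and has at most three of them.

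\subsubsection*{One filler}
Let $f$ be the filler. If there is no hinge, $P$ consists of a block, $f$ and a block.

If slot $k$ is a hinge, then $f\in C_k$ by Lemma~\ref{lem:hinge}, and we move $f$ to slot $k$. The new chain is minimal, and Lemma~\ref{lem:convex} applies to it. Hence two of the cones $C_1,\dots,C_{n-1}$ share a direction only if they are consecutive, and they then share only the direction of the link between them. By Lemma~\ref{lem:hinge} again, $f$ lies in the cone of every hinge of the new chain, as well as in $C_k$. So at most one hinge remains. If one does, it is separated from $f$ by a single link with the direction of $f$. This link has no tight end and is part of a long edge, so it is not an arc.

In every case the path consists of a first block, a straight piece within one edge $E$, and a last block. By Lemma~\ref{lem:arcs}, the arcs cover everything outside $E$. The only possible arcs are the extensions of the first and last blocks, which are an initial and a final subpath, and $E$ itself. So the type is a subsequence of $ABA$ or $AAA$.

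\subsubsection*{No filler}
The chains with $n$ links and no filler are all minimal, and they form a compact set. Choose one with $|\tau_0|$ least. By Lemma~\ref{lem:convex} we may assume $0<\varphi_1<\dots<\varphi_n\le2\pi$. We show that it has at most two hinges. It then has at most three blocks, and by Lemma~\ref{lem:arcs} its type is $A$, $AA$ or $AAA$.

Suppose $h<k<m$ are three successive hinges, and let
\[z=e_{h+1}+\dots+e_k,\qquad z'=e_{k+1}+\dots+e_m\]
be the chords of the two blocks between them. Lemma~\ref{lem:links}(b) gives $\varphi_{h+1}>\theta$, so $\varphi_m-\varphi_{h+1}<2\pi-\theta$. Each of the two blocks therefore has fewer than $N$ links. Its chord is thus nonzero, and the direction angle of the chord is the mean of those of its first and last links. The angle from $z$ to $z'$ is
\[\frac{\varphi_{k+1}+\varphi_m}2-\frac{\varphi_{h+1}+\varphi_k}2=\frac{\varphi_m-\varphi_{h+1}+\tau_k}2\in(0,\pi).\]
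So $z$ and $z'$ are independent. By the inverse function theorem, small rotations of the two blocks can give $z+z'$ any nearby value.

Rotate $e_1,\dots,e_h$ together slightly clockwise, and restore the sum by rotating these two blocks. Only $\tau_0,\tau_h,\tau_k,\tau_m$ change. The last three stay in $(0,\theta)$, while $\tau_0$ decreases and stays positive. This contradicts the choice of the chain.

\subsection{The structure theorem}
\begin{theorem}[{\cite[Theorem~5.1]{ekp}}]\label{thm:main}
Let $\ell>0$ and $\theta=2\pi/N$ with an integer $N\ge4$. For any configurations $\UU,\VV$ in the plane there is a shortest $\UU$-$\VV$ path that is a single point or has true type. In particular, this path is an arc, a segment and an arc, some of which may be absent, or a sequence of at most three arcs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:chains}, minimal chains exist and trace shortest paths. By Lemma~\ref{lem:fillers}(a), the three cases of Section~\ref{sec:cases} are exhaustive.
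\end{proof}

\section{Smooth paths as a limit}\label{sec:smooth}
A planar $C^1$ path, parametrized by arclength, is \emph{admissible} if its direction angle is $1$-Lipschitz. It is of \emph{Dubins type} if it consists of an arc, a segment and an arc, or of three arcs. Here the arcs lie on unit circles, and any piece may have length zero.

\begin{theorem}[Dubins~\cite{dubins}]
Among the admissible paths with prescribed endpoints and end directions, there is a shortest one that is of Dubins type.
\end{theorem}
\begin{proof}
An admissible path with the prescribed ends exists: join the two left-turning unit circles at the ends by a common tangent. Let $\gamma$ be any such path, running from $u$ to $v$, with length $L$ and direction angle $\varphi(s)$.

Put $\theta=\ell=2\pi/N$ and $n=\lfloor L/\theta\rfloor$. Starting at $u$, draw $n$ edges of length $\ell$ with directions $\varphi(\theta),\dots,\varphi(n\theta)$. This polygon is discrete curvature-constrained, with pre-edge direction $\varphi(0)$ and post-edge direction $\varphi(L)$. It has length at most $L$ and ends within $(L+1)\theta$ of $v$.

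Replace it by the path that Theorem~\ref{thm:main} gives for the same end configurations. Cut that path into at most three consecutive pieces according to its type. Its direction angle is uniformly within $O(\theta)$ of the continuous function that starts at $\varphi(0)$ and has slope $\pm1$ along each arc and slope $0$ along the segment. This function defines a Dubins-type path of length at most $L$ that starts as $\gamma$ does. Its final point and direction tend to those of $\gamma$ as $N\to\infty$.

The Dubins-type paths of length at most $L$ with a given start form a compact family, since each is specified by one of finitely many patterns and three lengths. So one of them ends exactly as $\gamma$ does. Thus every admissible path is at least as long as some Dubins-type path with the same ends. By compactness again, there is a shortest among the latter.
\end{proof}

\section{Conclusion}
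The proof rests on one observation: a link can be absorbed into a filler whenever a single wedge fits both of its slots. Once such links are gone, every hinge is free to bend further. Shortest paths are then controlled by moving length between fillers and hinges, with one reversal to rule out loops and one linkage motion when there is no filler.

\end{document}
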